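# A Short Proof of Philip's Theorem on the Projection of a Segment onto a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a point move along a line segment in a real vector space with a positive semidefinite inner product, and let $A$ be a finite set in that space. A theorem of Philip divides the segment into finitely many pieces, on each of which a nearest point of $\operatorname{conv}(A)$ is a positive combination of one fixed nondegenerate subset of $A$. We prove this theorem without optimality conditions, normal cones or orthogonal projections. They are replaced by one observation: a step which improves an average of two solutions must improve one of the two. The proof is the same for norms and seminorms. It also gives the piecewise affine form of the solution and, with a short addition, the theorem for finitely generated cones.

## 1. Introduction

Let $(x,y)$ be a symmetric positive semidefinite bilinear form on a real vector space, and put $\|x\|=\sqrt{(x,x)}$. For a nonempty finite set $A=\{a_1,\dots,a_N\}$ and a point $d$, we have the two problems

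$$\inf\{\|x-d\| : x\in\operatorname{conv}(A)\}, \tag{I}$$

$$\inf\{\|x-d\| : x\in\operatorname{cone}(A)\}. \tag{II}$$

PHILIP [1] solves them by moving a point along the segment from a starting point $c$ to $d$ and following its projection. His main theorem [1, section 3] says that finitely many changes of a nondegenerate set of generators suffice for this. We shall give a simpler proof of it.

Results of this kind go back to MARKOWITZ [2] and RITTER [3]. See SCHMELZER and HASTIE [4] for the history. The shortest arguments known to us begin by characterizing the solutions through optimality conditions. One then either averages these conditions, as MAIRAL and YU [5] do for the Lasso and MALEKNIA and SOLEIMANI-DAMANEH [6] for polyhedra given by inequalities, or adds each face to its normal cone, as ROBINSON [7] does. We shall see that the characterization can be omitted.

The idea is explained in section 2, and section 3 contains the whole proof for problem (I). The affine formula for the solution is derived in section 4, and problem (II) is treated in section 5. Section 6 compares the proof with the earlier ones.

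*Remark 1.* The space may have any dimension and need not be complete, and $\|\ \|$ may be a seminorm. No assumption of general position is made.

*Remark 2.* The theorem asserts the existence of a subdivision. The rules given in [1] for computing one are not discussed here.

## 2. An Outline of the Proof

Put

$$y(\lambda)=(1-\lambda)c+\lambda d \qquad (0\le\lambda\le 1),$$

and sort the values of $\lambda$ according to the generators that carry positive weight in a point nearest to $y(\lambda)$. The main task is to show that each of the finitely many classes is an interval.

Take two solutions which use the same generators, and form an average of them. If the average were not a solution of the averaged problem, a short step would improve it. The same step is admissible from both of the given solutions. Its effect on the squared distance is an affine function of the residual, so it would improve one of them, which is impossible.

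## 3. Proof of the Theorem for Problem (I)

We use the following notation. Inequalities between vectors of $R^N$ are taken coordinatewise.

1. For $\mu\in R^N$ we write $A\mu=\sum_m\mu_m a_m$. The *support* of $\mu$ is $\{m:\mu_m\ne0\}$.

2. The set of *weight vectors* is $W=\{\mu\in R^N:\mu\ge0,\ \sum_m\mu_m=1\}$. A vector $\mu\in W$ is *optimal for* $z$ if $\|A\mu-z\|\le\|A\nu-z\|$ for all $\nu\in W$.

3. For an index set $K\subset\{1,\dots,N\}$, let $B(K)$ be the set of points $z$ which have an optimal vector with support $K$.

4. $K$ is *degenerate* if some $\varkappa\neq0$ vanishing outside $K$ satisfies $\sum_m\varkappa_m=0$ and $\|A\varkappa\|=0$. Otherwise it is *nondegenerate*.

For a norm, 3. and 4. agree with the definitions in [1, section 3]. For a seminorm, they are the sets $\bar B(K)$ and the degeneracy (mod $S$) of [1, section 8].

**Proposition 1.** *Let $\mu^0$ and $\mu^1$ be optimal for $z_0$ and $z_1$ respectively, and let both have support $K$. Then, for $0\le\theta\le1$, the vector $\mu=(1-\theta)\mu^0+\theta\mu^1$ is optimal for $z=(1-\theta)z_0+\theta z_1$. Since $\mu$ also has support $K$, the set $B(K)$ is convex.*

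*Proof.* The supports being equal, we can fix $\varepsilon\in(0,1]$ with $\varepsilon\mu\le\mu^0$ and $\varepsilon\mu\le\mu^1$. Put $r=A\mu-z$ and $r_j=A\mu^j-z_j$. Suppose that $\|A\nu-z\|<\|r\|$ for some $\nu\in W$, and let $v=\varepsilon(A\nu-A\mu)$. By the triangle inequality,

$$\|r+v\|=\|(1-\varepsilon)r+\varepsilon(A\nu-z)\|<\|r\|.$$

Now $\|r+v\|^2-\|r\|^2=2(r,v)+\|v\|^2$ is an affine function of $r$ for fixed $v$, and $r=(1-\theta)r_0+\theta r_1$. Hence $\|r_j+v\|<\|r_j\|$ for $j=0$ or $j=1$. This says that $\mu^j-\varepsilon\mu+\varepsilon\nu$, which belongs to $W$, is better for $z_j$ than $\mu^j$, a contradiction. QED.

The next step is the classical reduction used for the theorem of CARATHÉODORY [8].

**Proposition 2.** *Every point $z$ lies in some $B(K)$ with $K$ nondegenerate.*

*Proof.* Optimal vectors exist, since $W$ is compact. Take one, $\mu$, whose support $K$ is minimal. If $K$ were degenerate, the vector $\varkappa$ of definition 4 would have a negative coordinate. Increase $s$ from $0$ until the first of the coordinates $\mu_m+s\varkappa_m$ $(m\in K)$ vanishes. Then $\mu+s\varkappa$ lies in $W$ and has smaller support. It is still optimal because $\|A\varkappa\|=0$, a contradiction. QED.

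**Theorem** (PHILIP). *For any points $c$ and $d$ there are numbers $0=\lambda_0\le\lambda_1\le\dots\le\lambda_t=1$ and nondegenerate index sets $K_0,\dots,K_t$ such that*

1. *$y(\lambda)\in B(K_i)$ whenever $\lambda_i<\lambda<\lambda_{i+1}$;*
2. *$y(\lambda_i)\in B(K_i)\cup B(K_{i+1})$ for $i<t$, and $y(\lambda_t)\in B(K_t)$.*

*Proof.* The finitely many sets $\{\lambda\in[0,1]:y(\lambda)\in B(K)\}$ with $K$ nondegenerate are intervals by prop. 1, and they cover $[0,1]$ by prop. 2. Let $0=\tau_0<\dots<\tau_p=1$ be the end points of the nonempty ones. Any of these intervals which meets $(\tau_j,\tau_{j+1})$ contains it. We can therefore choose nondegenerate sets $E_j$ and $F_j$ with

$$y(\tau_j)\in B(E_j),\qquad y(\lambda)\in B(F_j)\quad\text{for }\tau_j<\lambda<\tau_{j+1}.$$

As the pairs $(\lambda_i,K_i)$ take, in order,

$$(\tau_j,E_j),\quad(\tau_j,F_j),\quad(\tau_{j+1},E_j)\qquad(j=0,\dots,p-1),$$

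and finally $(1,E_p)$. The parameter increases only after the pairs $(\tau_j,F_j)$, which gives 1. Every pair with parameter $\tau_j$ either carries $E_j$ or is followed by a pair that does, which gives 2. QED.

*Note:* Condition 2 is indexed as it is printed in [1]. Since the intervals meeting at $\lambda_i$ belong to $K_{i-1}$ and $K_i$, one may prefer to require $y(\lambda_0)\in B(K_0)$ and $y(\lambda_i)\in B(K_{i-1})\cup B(K_i)$ for $i\ge1$. This version is obtained by omitting the third pair of each triple.

## 4. The Solution as a Function of the Parameter

The affine representation which accompanies the theorem in [1] also follows from prop. 1.

**Proposition 3.** *If $\lambda_i<\lambda_{i+1}$, there are $\alpha,\beta\in R^N$ such that, for $\lambda_i\le\lambda\le\lambda_{i+1}$, the vector $\alpha+\lambda\beta$ is the unique optimal vector for $y(\lambda)$ that vanishes outside $K_i$.*

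*Proof.* Let $\mu$ and $\nu$ be optimal for the same point $z$, and let $\rho$ be the minimum distance. Since $\frac12(\mu+\nu)\in W$, the parallelogram law gives

$$\|A(\mu-\nu)\|^2=4\rho^2-4\left\|\tfrac12A(\mu+\nu)-z\right\|^2\le0. \tag{1}$$

If both vectors vanish outside $K_i$, nondegeneracy forces $\mu=\nu$. This proves the uniqueness.

By the theorem, each $\lambda$ in the open interval thus has exactly one optimal vector $\mu(\lambda)$ with support $K_i$. By prop. 1, the function $\mu(\lambda)$ preserves convex combinations, so it has the form $\alpha+\lambda\beta$ with $\alpha$ and $\beta$ vanishing outside $K_i$. The relations

$$\alpha+\lambda\beta\in W,\qquad \|A(\alpha+\lambda\beta)-y(\lambda)\|\le\|A\nu-y(\lambda)\|\quad(\nu\in W)$$

extend to the end points by continuity. QED.

**Corollary.** *If $\|\ \|$ is a norm, the point of $\operatorname{conv}(A)$ nearest to $y(\lambda)$, which is unique by* (1), *is an affine function of $\lambda$ on each closed interval $[\lambda_i,\lambda_{i+1}]$.*

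## 5. The Proofs for Problem (II)

For the cone we take $W=\{\mu\in R^N:\mu\ge0\}$ and drop the condition $\sum_m\varkappa_m=0$ from definition 4. The empty index set, which represents the vertex of the cone, is nondegenerate.

**Proposition 4.** *With these definitions, props. 1–3 and the theorem hold for problem* (II).

*Proof.* Only the proof of prop. 2 needs changes. First, to give $\varkappa$ a negative coordinate, we replace it by $-\varkappa$ if necessary.

Second, $W$ is no longer compact, so we must show that optimal vectors exist. Repeated use of the reduction in that proof turns any $\mu\in W$ into a vector with nondegenerate support and the same value of $\|A\mu-z\|$. Since also $0\in W$, it suffices to minimize over the union of the finitely many sets

$$\{\mu\in W:\ \mu\text{ vanishes outside }K,\ \|A\mu-z\|\le\|z\|\},\qquad K\text{ nondegenerate}.$$

Each of them is closed and contains $0$. Each is also bounded, because $\|A\mu\|\le2\|z\|$ on it and $\mu\mapsto\|A\mu\|$ is a norm on the vectors vanishing outside $K$. The union is therefore compact, and the minimum is attained. QED.

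## 6. Comparison with Earlier Proofs

The plan of covering the segment by the convex sets $B(K)$ is Philip's. Prop. 2 is classical, and no proof can avoid its content: for a norm and $c=d\in\operatorname{conv}(A)$, the theorem is Carathéodory's theorem. The principle that solutions with the same support can be interpolated is also known; see [5, Lemma 2] and [6, Corollary 3.1.1]. The simplification lies in the proof of prop. 1.

In the present setting, the shortest earlier route to convexity that we know has four steps.

1. A nearest point $x$ satisfies $(z-x,w-x)\le0$ for all $w\in\operatorname{conv}(A)$. This is shown by letting a step length tend to zero.
2. Conversely, these inequalities make $x\in\operatorname{conv}(A)$ a nearest point.
3. If $x$ has weights with support $K$, they are equivalent to $(z-x,a_n-a_m)\le0$ for all $m\in K$ and all $n$.
4. The last system is preserved by averaging. Equivalently, $B(K)$ is the sum of two convex sets, as in [7].

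Our proof keeps only the averaging, and applies it to a single inequality. Steps 1–3 are replaced by the choice of $\varepsilon$ and one use of the triangle inequality. Moving a short way towards a competitor is the familiar device of step 1. Here one fixed move is transferred from the average to the two ends, so that no limit is taken and no criterion of optimality has to be formulated or proved. We have not found this form of the argument in the literature.

In [1], convexity is deduced by regarding $B(K)$ as the inverse image of a convex set under an affine operator $P_K$. That step needs a supplement. If $P_K$ is defined only on $B(K)$, the argument presupposes that this domain is convex. If $P_K$ is the orthogonal projection of the whole space on the affine hull of the $a_m$ $(m\in K)$, the inverse image can be too large. For instance, with $a_1=0$, $a_2=1$ on the real line and $K=\{1\}$, it is the whole line, whereas $B(K)=(-\infty,0]$. Prop. 1 supplies the missing argument. Since neither it nor prop. 2 uses uniqueness of the nearest point, the theorem also needs no separate proof for seminorms such as the one in [1, section 8].
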